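# THE ASSIGNMENT THEOREM BY SATURATION

Claude

*Autonomous unpublished manuscript*

For a square matrix of non-negative integers, the theorem behind the Hungarian Method equates the best sum of an assignment with the least total of a cover. We prove it by raising the entries for as long as the best sum does not change. One exchange then shows that the raised matrix has the form $u_i+v_j$, and so displays the required cover. Kőnig's theorem and the finiteness of the method follow.

## 1. INTRODUCTION

Let $R=(r_{ij})$ be an $n$ by $n$ matrix of non-negative integers, in which $r_{ij}$ rates person $i$ in job $j$. A *line* is a row or a column. An *assignment* is a set of $n$ positions, one in each line, and it is *optimal* if the sum of its entries is as large as possible. A *cover* (or adequate budget) consists of non-negative integers $u_1,\dots,u_n,v_1,\dots,v_n$ such that

$$u_i+v_j\ge r_{ij}\qquad(i,j=1,\dots,n).\tag{1}$$

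Its *total* is $\sum u_i+\sum v_j$. The main theorem of Kuhn's paper [5], stated there for positive ratings, has two parts. First, the best sum of an assignment equals the least total of a cover, an equality due to Egerváry [3]. Second, this value can be reached through finitely many associated problems whose ratings are 0 and 1.

Kuhn proves Kőnig's theorem [2], which is the 0-1 case, and then uses it to improve covers. The first step can be shortened by the arguments of Rizzi [10] or Sebő [13], but the second remains. Other proofs invoke linear programming duality and total unimodularity, or use induction on the ratings [12]. The shortest earlier proof known to me uses potentials, in the manner of Gallai [6] and Rockafellar [7]. It builds a weighted directed graph from an optimal assignment and excludes cycles of positive weight. It then deduces that longest walks exist, verifies (1) for numbers derived from their lengths, and corrects the signs.

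That proof is also brief, and the saving here lies in the ingredients. We need no weighted graph and no second optimization problem, nor any induction or division into cases. The inequalities (1) hold because the entries have only been raised. The one combinatorial fact used is that an even circuit can be colored alternately.

The devices employed are old. Saturating a graph is Tutte's idea [4], and Lovász [8] combined it with the superposition of two matchings to prove Tutte's theorem; see the account in [13]. Our argument is a weighted, bipartite counterpart of theirs. Lemma 1 goes back to Petersen [1]. Scheidweiler and Triesch [12] superpose and recolor weighted matchings within their induction. Núñez and Rafels [11] raise the entries of a rating matrix while preserving *all* its least real covers, whereas we preserve only the optimal sum. What I believe to be new is the proof of the equality by saturation, through Theorem 1 below.

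Section 2 treats saturated matrices, and Section 3 reduces the general problem to them, which completes the proof of the equality. Section 4 proves the second part of Kuhn's theorem, with no claim of a gain in speed. Section 5 works an example. No result from the literature is assumed.

## 2. THE SATURATED ASSIGNMENT PROBLEM

Call a matrix *saturated* if each of its positions belongs to some optimal assignment. A matrix of the form $(u_i+v_j)$ is saturated, because all its assignments have the same sum. We shall need the converse.

A small case shows the idea. Put a token on each position of two assignments, as on the left. Then move the tokens at $(1,1)$ and $(2,3)$ to the other two corners of their rectangle:

$$\begin{bmatrix}\bullet&\circ&\cdot\\ \cdot&\bullet&\circ\\ \circ&\cdot&\bullet\end{bmatrix}
\qquad\longrightarrow\qquad
\begin{bmatrix}\cdot&\bullet&\circ\\ \bullet&\circ&\cdot\\ \circ&\cdot&\bullet\end{bmatrix}.$$

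Once recolored, as on the right, the tokens again form two assignments. Such a recoloring always exists.

**LEMMA 1.** *If $2n$ tokens are placed on an $n$ by $n$ matrix with two in each line, then they can be divided into two assignments. (Two tokens may share a position.)*

PROOF. Each token has one partner in its row and one in its column. Following row partners and column partners in turn divides the tokens into closed circuits; two tokens on the same position form a circuit by themselves. Each circuit consists of whole row pairs, so it has even length and can be colored alternately black and white. Every line then holds one token of each color. ∎

**THEOREM 1.** *If $S=(s_{ij})$ is saturated, then*

$$s_{ij}+s_{kl}=s_{il}+s_{kj}\qquad\text{for all }i,j,k,l.\tag{2}$$

PROOF. Let $M$ be the optimal sum. Place $n$ tokens on an optimal assignment through $(i,j)$ and $n$ more on one through $(k,l)$. The entries under the tokens, counted once for each token, add up to $2M$.

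Move a token of the first set from $(i,j)$ to $(i,l)$, and a token of the second from $(k,l)$ to $(k,j)$. Each line still holds two tokens, so by Lemma 1 the entries under them now add up to at most $2M$. Hence

$$s_{il}+s_{kj}\le s_{ij}+s_{kl}.$$

Interchanging $j$ and $l$ gives the opposite inequality. ∎

## 3. THE GENERAL ASSIGNMENT PROBLEM

Now let $R$ be any $n$ by $n$ matrix of non-negative integers, with optimal sum $M$.

**THEOREM 2.** *Every cover of $R$ has total at least $M$, and some cover has total exactly $M$.*

PROOF. Adding (1) over an optimal assignment gives the first statement.

For the second, keep adding 1 to single entries as long as this creates no assignment with sum above $M$. No entry can pass $M$, so the process stops, at an integer matrix $S\ge R$ with optimal sum $M$. Every position of $S$ lies in an assignment of sum $M$, since otherwise its entry could be raised again. Thus $S$ is saturated.

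Let $s_{1p}$ be a least entry of the first row, and put

$$u_i=s_{ip},\qquad v_j=s_{1j}-s_{1p}.$$

These are non-negative integers, and (2) gives $u_i+v_j=s_{ij}\ge r_{ij}$. Adding the equations $u_i+v_j=s_{ij}$ over an optimal assignment of $S$ shows that the total is $M$. ∎

The first part of Kuhn's theorem is therefore established:

> For a square matrix of non-negative integers, the best sum of an assignment and the least total of a cover are the same number.

## 4. THE HUNGARIAN METHOD

A *Simple Assignment Problem* is one whose matrix $Q$ has only the entries 0 and 1. To *solve* it is to find an optimal assignment and a least cover $(a_i,b_j)$. By Theorem 2 these have a common value $m$.

This case of Theorem 2 is Kőnig's theorem. Indeed, any set of 1's with no two in a line extends to an assignment, so $m$ is the largest size of such a set. A least cover uses only 0 and 1, so it is a smallest set of lines containing all the 1's.

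The simple problem *associated* with a cover $(u_i,v_j)$ of $R$ has $q_{ij}=1$ where $u_i+v_j=r_{ij}$, and $q_{ij}=0$ elsewhere. The method starts from any cover, for instance the row maxima as $u_i$ with all $v_j=0$, and alternates two routines. The second is the improvement step of Egerváry and Kuhn.

**Routine I.** Solve the associated simple problem. If $m=n$, stop.

**Routine II.** If $m<n$, put

$$u_i'=u_i+a_i-1,\qquad v_j'=v_j+b_j.$$

Subtract $\min_j v'_j$ from every $v_j'$, and add the same amount to every $u_i'$. Return to Routine I with these numbers.

**THEOREM 3.** *Started from a cover of total $T$, the method stops after at most $T-M$ uses of Routine II. Its last assignment is optimal for $R$, and its last cover of $R$ has total $M$.*

PROOF. Since all the numbers are integers, the definition of $Q$ gives $u_i+v_j+q_{ij}-1\ge r_{ij}$. As $a_i+b_j\ge q_{ij}$, the numbers $u_i',v_j'$ satisfy (1). The final shift changes neither the sums $u_i'+v_j'$ nor the total. It makes the least $v_j'$ zero, and then (1) makes every $u_i'$ non-negative. So Routine II yields a cover whose total is smaller by $n-m\ge1$.

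No total is below $M$, so $m=n$ occurs within $T-M$ such steps. At that point (1) is an equality throughout the assignment found. Its sum in $R$ thus equals the total of the cover, and by Theorem 2 both equal $M$. ∎

This is the second part of Kuhn's theorem:

> For a square matrix of non-negative integers, finitely many associated Simple Assignment Problems lead from any cover to an optimal assignment and a least cover.

### Carrying out Routine I

Theorem 3 holds however the simple problems are solved, and Kuhn's search through transfers is one way. For completeness, we show that the move of Section 2 also does this work, in at most $n(n-1)$ exchanges. The choice of $b_j$ below imitates the known description of prices as marginal values [9].

Keep a list of assignments $A_1,\dots,A_n$, where $A_j$ contains $(1,j)$. The cyclic shifts of the diagonal will do at the start. Let $c_j$ be the sum of $Q$ over $A_j$ outside the first row, and choose $p$ to maximize the full sum $q_{1p}+c_p$. Put

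$$b_j=\max_k c_k-c_j,\qquad a_i=q_{ij}-b_j\quad\text{for }(i,j)\text{ in }A_p.$$

The total of these numbers is the sum of $A_p$. If $a_i+b_l\ge q_{il}$ at every position, then they form a cover, since the least $b_l$ is zero and so every $a_i\ge0$. The simple problem is then solved.

Otherwise, let the inequality fail at $(i,l)$, and let $(i,j)$ belong to $A_p$. The failure means that

$$q_{il}+c_l>q_{ij}+c_j.$$

The choice of $p$ forces $i\ne1$, and hence $j\ne p$. Place tokens on $A_p$ and $A_l$, and move two of them from $(i,j),(1,l)$ to $(i,l),(1,j)$. Lemma 1 gives two assignments, one through $(1,p)$ and one through $(1,j)$. Their sums outside the first row add up to

$$c_p+c_l-q_{ij}+q_{il}>c_p+c_j.$$

Let them replace $A_p$ and $A_j$, and repeat. The integer $c_1+\dots+c_n$ increases at each exchange and lies between $0$ and $n(n-1)$, which gives the stated bound.

## 5. AN EXAMPLE

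The matrix treated in [5] has $M=27$. Raising its entries in reading order, each as far as it will go, gives

$$R=\begin{bmatrix}8^*&7&9&9\\5&2&7^*&8\\6&1&4&9^*\\2&3^*&2&6\end{bmatrix}
\qquad\longrightarrow\qquad
S=\begin{bmatrix}8&8&10&11\\5&5&7&8\\6&6&8&9\\3&3&5&6\end{bmatrix}.$$

For instance, the best assignment of $R$ through $(1,4)$ has sum $9+7+6+3=25$, so that entry rises by 2. The first column and first row of $S$ give

$$u=(8,5,6,3),\qquad v=(0,0,2,3).$$

The routines of Section 4 reach the same cover from the row maxima, without advance knowledge of $M$:

| Stage | $u$ | $v$ | Total | $m$ | $a$ | $b$ |
|---|---|---|---|---|---|---|
| 1 | 9, 8, 9, 6 | 0, 0, 0, 0 | 32 | 2 | 1, 0, 0, 0 | 0, 0, 0, 1 |
| 2 | 9, 7, 8, 5 | 0, 0, 0, 1 | 30 | 2 | 0, 0, 0, 0 | 0, 0, 1, 1 |
| 3 | 8, 6, 7, 4 | 0, 0, 1, 2 | 28 | 3 | 1, 0, 0, 0 | 0, 0, 1, 1 |
| 4 | 8, 5, 6, 3 | 0, 0, 2, 3 | 27 | 4 | | |

The starred assignment has sum $8+7+9+3=27$. This equals the last total, so each certifies that the other is optimal.
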